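# A Square-Root Law for the Approximation Rate of M-Term Pursuit in Quasi-Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper improves the approximation rate of the M-Term Pursuit (MTP) by choosing the dictionary partition. MTP splits a dictionary into $L$ sub-dictionaries and selects at most one atom from each, subject to a threshold $\gamma$. Let $\kappa=L/(1+(L-1)\gamma^2)$. For every finite dictionary with cumulative coherence $\mu_1(L-1)\le 1/2$, a random partition multiplies the known lower bound on the energy captured per iteration by a factor of order $\sqrt\kappa$. With probability at least $1-1/L$, one partition does so for all signals and thresholds. The constants are independent of the dimension and of the number of atoms. We construct dictionaries in this class for which no partition achieves a better order. For dictionaries in the class with $N$ atoms, a second partition gives a factor of order $\kappa/\ln N$, which is optimal up to the logarithm. Both guarantees extend to coherent dictionaries made of cells, under an explicit condition on the coherence between cells.**

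***Index Terms*—Sparse approximation, M-Term Pursuit, Matching Pursuit, random partition, cumulative coherence, coupling.**

## I. Introduction

This paper concerns the speed at which greedy algorithms approximate a signal by atoms of a redundant dictionary. Matching Pursuit (MP) [2] selects one atom per pass over the dictionary. Each pass removes at least a fraction $\beta^2$ of the residual energy, where $\beta$ is the worst-case correlation of a unit signal with its best atom.

To reduce the number of passes, Rahmoune, Vandergheynst and Frossard [1] proposed the M-Term Pursuit (MTP). The dictionary is split in advance into $L$ sub-dictionaries. The best atom of each is kept if its correlation is at least $\gamma$ times the largest one, and the signal is projected onto the span of the $M$ retained atoms. Theorem 1 of [1] states that the resulting approximation $\mathbf a_M$ satisfies

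$$\|\mathbf f-\mathbf a_M\|_2^2\le\left(1-\beta^2\,\frac{1+(M-1)\gamma^2}{1+\mu_1(M-1)}\right)\|\mathbf f\|_2^2, \tag{1}$$

where $\mu_1$ is the cumulative coherence. This bound does not guarantee any advantage over one step of MP. A large threshold may leave $M=1$, and a small one makes $(M-1)\gamma^2$ negligible.

We show that a suitable partition guarantees such an advantage, and we determine its order. Put

$$\kappa=\frac{L}{1+(L-1)\gamma^2},\qquad\text{so that}\qquad \tfrac12\min\{L,\gamma^{-2}\}\le\kappa\le\min\{L,\gamma^{-2}\}. \tag{2}$$

Consider a dictionary of $N\ge L$ atoms in $\mathbb C^d$ with $\mu_1(L-1)\le1/2$. For every threshold there is a partition for which $\beta^2$ in Eq. (1) can be replaced by

$$\beta^2\max\left\{1,\ c\sqrt\kappa,\ \frac{c\,\kappa}{\ln(eN)}\right\},$$

where $c>0$ is an absolute constant. This holds for every signal, whatever the number $M$ of atoms that pass the threshold. In particular, for $\gamma\le L^{-1/2}$, each iteration captures an energy fraction of order at least $\sqrt L\,\beta^2$. We prove that $\sqrt\kappa$ is the best possible order that does not depend on $N$. The constants are explicit but not optimized, so the improvement concerns large $\kappa$.

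Several works analyze the joint selection of atoms. The closest to MTP is the block-greedy coordinate descent of Scherrer *et al.* [4], which also takes the best coordinate in each block of a fixed partition. When all blocks are updated, their bound has the same order as the bound for a single greedy coordinate, and they study random partitions only experimentally. Liu and Temlyakov [5] obtain gains linear in the number of selected atoms for incoherent dictionaries, but their algorithms choose these atoms freely in the whole dictionary. The thresholded block methods of [6] have no partition constraint either. Needell and Tropp [7] use pavings, but project onto an entire block. Lu and Mazumder [8] use constants related to our $\beta_L$ below, with one atom per step and fresh randomness at each step. Our difficulty is that a single partition must serve all signals, while $d$ and $N$ may be arbitrarily large compared with $L$. We are not aware of an earlier dimension-free guarantee of this kind.

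Some ingredients have precedents. Blais, Weinstein and Yoshida [9] use random colorings to give many colors to every edge of a sufficiently intersecting hypergraph of any size. Our coupling follows the entropy method of Marton [10] and is close in spirit to the product-space inequalities of Talagrand [11]. Lemma 2 has a form similar to Pisier's factorization inequality [12]. Lemma 3 applies the Gaussian rounding argument of Nemirovski, Roos and Terlaky [13].

The rest of the paper has the following structure. Section II introduces the dictionary parameters. Section III constructs the partitions and proves the improved rate. Section IV establishes its optimality and compares it with MP. Section V treats coherent dictionaries, and Section VI concludes.

## II. Preliminaries

### A. Dictionaries and cells

Signals belong to $\mathbb C^d$, whose inner product is linear in the first argument. A dictionary $\mathcal D$ is a set of $N$ unit vectors that span $\mathbb C^d$, and $\mathbf\Phi$ is the matrix with these atoms as columns. We write $[L]=\{1,\dots,L\}$ and $t_+=\max\{t,0\}$.

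We allow the atoms to be grouped beforehand into disjoint nonempty *cells* $\mathcal C_1,\dots,\mathcal C_K$, which a partition must keep intact. The main case is the *atomic case*, where every cell is a single atom. Larger cells are used in Section V. Throughout, $2\le L\le K$. The correlation vector $x(\mathbf f)\in\mathbb R^K$ has entries

$$x_k(\mathbf f)=\max_{g\in\mathcal C_k}|\langle\mathbf f,g\rangle| .$$

The root mean square of the $L$ largest magnitudes in a vector $x\in\mathbb R^K$ is

$$\|x\|_{(L)}=\max_{|S|=L}\Big(\frac1L\sum_{k\in S}x_k^2\Big)^{1/2}.$$

This is a norm, it is monotone on nonnegative vectors, and

$$\|x\|_{(L)}\le\min\{\|x\|_\infty,\ \|x\|_2/\sqrt L\}. \tag{3}$$

### B. Properties of the dictionary parameters

Let $\mu_1(m)$ be the maximum of $\sum_{i=1}^m|\langle g_0,g_i\rangle|$ over atoms $g_0,\dots,g_m$ from distinct cells. We set $\mu_1(0)=0$ and $\mu=\mu_1(1)$. In the atomic case, $\mu_1$ is the usual cumulative coherence [3], and in general it is no larger. Define also

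$$\beta=\min_{\|\mathbf f\|_2=1}\|x(\mathbf f)\|_\infty,\qquad \beta_L=\min_{\|\mathbf f\|_2=1}\|x(\mathbf f)\|_{(L)}. \tag{4}$$

The first constant is the one in Eq. (1), and $0<\beta_L\le\beta$.

*Property 1 (Energy of a projection):* If $g_1,\dots,g_M$ belong to distinct cells and $P_V$ is the orthogonal projector onto their span $V$, then

$$(1-\mu_1(M-1))\|P_V\mathbf f\|_2^2\le\sum_{i=1}^M|\langle\mathbf f,g_i\rangle|^2\le(1+\mu_1(M-1))\|P_V\mathbf f\|_2^2. \tag{5}$$

*Proof:* The eigenvalues of $\sum_ig_ig_i^*$ on $V$ are eigenvalues of the Gram matrix. By Geršgorin's theorem, they are within $\mu_1(M-1)$ of one. ∎

By duality between the $\ell_1$ and $\ell_\infty$ norms, every unit signal can be written as $\mathbf\Phi\mathbf c$ with $\|\mathbf c\|_1\le1/\beta$. We compare $\beta_L$ with $\beta$ by also controlling an $\ell_2$ norm of the coefficients, a device familiar from compressed sensing [14].

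*Property 2 (Spread representations):* Suppose that every unit signal has a representation $\mathbf\Phi\mathbf c$ whose cell masses $b_k=\sum_{g\in\mathcal C_k}|c_g|$ satisfy $\|b\|_1\le1/\beta$ and $\|b\|_2\le Q$. Then $\beta_L^{-2}\le\beta^{-2}+LQ^2$.

*Proof:* Let $\|\mathbf f\|_2=1$ and $x=x(\mathbf f)$. Let $t$ be the $L$-th largest entry of $x$, and put $z_k=(x_k-t)_+$. Then $t^2+\|z\|_2^2/L\le\|x\|_{(L)}^2$. The Cauchy–Schwarz inequality gives

$$1\le\sum_kb_kx_k\le\frac t\beta+Q\|z\|_2\le(\beta^{-2}+LQ^2)^{1/2}\|x\|_{(L)}.\qquad∎$$

*Property 3 (Quasi-incoherent dictionaries):* In the atomic case, if $\nu=\mu_1(L-1)<1$, then

$$\beta_L^2\ge\frac{1-\nu}{6}\,\beta^2. \tag{6}$$

*Proof:* Put $\tau=\nu/(L-1)$. In each row of $\mathbf\Phi^*\mathbf\Phi$, fewer than $L-1$ off-diagonal entries have modulus larger than $\tau$, and these moduli sum to at most $\nu$. Treating large and small entries separately yields

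$$\|\mathbf\Phi\mathbf c\|_2^2\ge(1-\nu)\|\mathbf c\|_2^2-\tau\|\mathbf c\|_1^2 .$$

Property 2 therefore applies with $Q^2=(1+\tau\beta^{-2})/(1-\nu)$.

Next, take $L$ distinct atoms. By averaging over signs, some signed sum of them has squared norm at least $L$. Its correlation with any atom is at most $1+\nu$, so $L\beta^2\le(1+\nu)^2$. Since $L\tau\le2\nu$, we obtain

$$\frac{\beta^2}{\beta_L^2}\le1+\frac{(1+\nu)^2+2\nu}{1-\nu}=\frac{2+3\nu+\nu^2}{1-\nu}\le\frac6{1-\nu}.\qquad∎$$

## III. M-Term Pursuit with a Chosen Partition

### A. Dictionary partitioning

A *labeling* $\chi:[K]\to[L]$ defines the sub-dictionaries $\mathcal D_i=\bigcup_{\chi(k)=i}\mathcal C_k$. Their best correlations form the vector $w(\mathbf f)\in\mathbb R^L$, where

$$w_i(\mathbf f)=\max_{g\in\mathcal D_i}|\langle\mathbf f,g\rangle|.$$

An empty sub-dictionary has $w_i=0$ and supplies no atom. It can be filled with a cell taken from a sub-dictionary that has at least two. This preserves $\|w\|_\infty$ and does not decrease $\|w\|_2$, so it preserves all the guarantees below.

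*Definition 1 (Random partition):* The random partition is obtained by drawing $\chi(1),\dots,\chi(K)$ independently and uniformly in $[L]$. It is drawn once and then kept fixed.

### B. Signal approximation

We use the algorithm of [1] without modification. Ties are broken arbitrarily, and the algorithm stops if the residual vanishes.

> **Algorithm 1** MTP [1]
>
> Set $R^0\mathbf f=\mathbf f$. For $j=1,\dots,J$:
> 1. Compute $w=w(R^{j-1}\mathbf f)$.
> 2. From each nonempty $\mathcal D_i$ with $w_i\ge\gamma\|w\|_\infty$, select one atom that attains $w_i$.
> 3. Let $V_j$ be the span of the $M_j$ selected atoms, and set $R^j\mathbf f=R^{j-1}\mathbf f-P_{V_j}R^{j-1}\mathbf f$.

For a single iteration, we write $M=M_1$ and $\mathbf a_M=P_{V_1}\mathbf f$.

### C. Approximation rate

Three lemmas precede the main theorem. The idea of the first two is the following. Suppose that many labelings admit a poorly approximated signal, whose large correlations lie in few sub-dictionaries. We select several such signals whose large correlations occur in almost disjoint sets of cells. A signed sum of them then has a large norm and small correlations, contrary to Eq. (4).

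*Lemma 1 (Coupling of labelings):* Let $s,n\ge1$ be integers. For $1\le\ell\le n$, put $s_\ell=4^{\ell-1}s$ and $q_\ell=s_\ell/L$, and assume that $q_n\le1/4$. Let $\mathcal B$ be a set of labelings of probability at least $L^{-5}$. Attach to every $\chi\in\mathcal B$ a chain

$$\emptyset=T_0(\chi)\subset T_1(\chi)\subset\dots\subset T_n(\chi)\subset[L],\qquad|T_\ell(\chi)|=s_\ell,$$

and let $A_\ell(\chi)=\{k:\chi(k)\in T_\ell(\chi)\setminus T_{\ell-1}(\chi)\}$. Then, for every integer $m\ge1$, there are random labelings $\chi^1,\dots,\chi^m\in\mathcal B$ and random sets $E_\ell^j\subseteq A_\ell(\chi^j)$ such that:

(a) for all $k$ and $\ell$, at most $1+mq_\ell^{3/4}$ indices $j$ satisfy $k\in A_\ell(\chi^j)\setminus E_\ell^j$;

(b) for all $j$ and $\ell$, we have $\mathbb E|E_\ell^j|\le32s_\ell$.

*Proof:* For $\chi\in\mathcal B$, define the bits $Y_{\ell,k}(\chi)=\mathbf 1\{k\in A_\ell(\chi)\}$. List them in lexicographic order of $(\ell,k)$, so that level $\ell$ is completed before level $\ell+1$ begins. For a bit array $y$, let $\theta_{\ell,k}(y)$ be the probability that $Y_{\ell,k}(\chi)=1$, for $\chi$ uniform on $\mathcal B$, given that all earlier bits agree with $y$. Set it to zero if this condition is impossible. Put

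$$a_\ell=\tfrac14\ln(1/q_\ell),\qquad \lambda_\ell=q_\ell e^{a_\ell}=q_\ell^{3/4},$$

$$Z_\ell(y)=\sum_{k=1}^K\mathbf 1\{\theta_{\ell,k}(y)>\lambda_\ell\}\,(y_{\ell,k}-\lambda_\ell).$$

The function $Z_\ell$ depends only on the bits of levels $1,\dots,\ell$. Conditioning each term on the earlier bits gives

$$\mathbb E[Z_\ell(Y)\mid\mathcal B]=\sum_k\mathbb E[(\theta_{\ell,k}(Y)-\lambda_\ell)_+\mid\mathcal B]. \tag{7}$$

We first bound this quantity. Fix a deterministic chain $\emptyset=T_0'\subset\dots\subset T_\ell'$ with the prescribed sizes. Let $\chi$ be uniform on *all* labelings, and let $Y'_{i,k}=\mathbf 1\{\chi(k)\in T_i'\setminus T_{i-1}'\}$ for $i\le\ell$. The labels of distinct cells are independent. Hence, given the earlier bits of $Y'$, the probability that $Y'_{\ell,k}=1$ is either zero or

$$\frac{s_\ell-s_{\ell-1}}{L-s_{\ell-1}}\le q_\ell,$$

where $s_0=0$. Since $1+q_\ell(e^{a_\ell}-1)\le\exp(q_\ell a_\ell e^{a_\ell})=e^{a_\ell\lambda_\ell}$, the conditional expectation of $\exp(a_\ell(Y'_{\ell,k}-\lambda_\ell))$ is at most one. The indicator in the $k$-th term of $Z_\ell(Y')$ is determined by the earlier bits. Successive conditioning thus gives $\mathbb E\exp(a_\ell Z_\ell(Y'))\le1$.

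For each $\chi\in\mathcal B$, the first $\ell$ levels of $Y(\chi)$ equal $Y'$ for one of at most $\prod_{i\le\ell}\binom L{s_i}$ deterministic chains. Summing over these chains, we get

$$\mathbb E[\exp(a_\ell Z_\ell(Y))\mid\mathcal B]\le L^5\prod_{i=1}^{\ell}\binom L{s_i}. \tag{8}$$

The function $u\mapsto u\ln(L/u)$ increases on $[1,L/e]$, so $\ln L\le s_\ell\ln(1/q_\ell)$. Using $\binom Lu\le(eL/u)^u$ and $\ln(1/q_\ell)\ge\ln4>4/3$, we also have

$$\begin{aligned}\sum_{i=1}^{\ell}\ln\binom L{s_i}&\le s_\ell\sum_{v\ge0}4^{-v}\big(1+\ln(1/q_\ell)+v\ln4\big)\\&=s_\ell\Big(\tfrac43+\tfrac43\ln(1/q_\ell)+\tfrac49\ln4\Big)\le3s_\ell\ln(1/q_\ell).\end{aligned}$$

By Jensen's inequality and Eq. (8), the quantity in Eq. (7) is at most $8s_\ell\ln(1/q_\ell)/a_\ell=32s_\ell$.

We now construct the labelings. Take independent uniform variables $U_{\ell,k}$ on $[0,1)$, and set $U^j_{\ell,k}=(U_{\ell,k}+j/m)\bmod1$. For each $j\in[m]$, generate bits in the chosen order by

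$$Y^j_{\ell,k}=\mathbf 1\{U^j_{\ell,k}<\theta_{\ell,k}(Y^j)\}.$$

This is well defined because $\theta_{\ell,k}$ uses only earlier bits. For fixed $j$, the variables $U^j_{\ell,k}$ are independent and uniform, so $Y^j$ has the law of $Y(\chi)$ for $\chi$ uniform on $\mathcal B$. Choose any $\chi^j\in\mathcal B$ with $Y(\chi^j)=Y^j$, and put

$$E^j_\ell=\{k:\lambda_\ell\le U^j_{\ell,k}<\theta_{\ell,k}(Y^j)\}.$$

The expected size of this set is the quantity in Eq. (7), which proves (b). If $k\in A_\ell(\chi^j)\setminus E^j_\ell$, then $U^j_{\ell,k}<\lambda_\ell$. The points $U^1_{\ell,k},\dots,U^m_{\ell,k}$ are equally spaced modulo one, so at most $1+m\lambda_\ell$ of them lie in $[0,\lambda_\ell)$. This proves (a). ∎

*Lemma 2 (The random partition):* With probability at least $1-1/L$, the random partition satisfies

$$\beta_L^2\|\mathbf f\|_2^2\le300\,\|w(\mathbf f)\|_\infty\,\frac{\|w(\mathbf f)\|_2}{\sqrt L}\qquad\text{for all }\mathbf f\in\mathbb C^d. \tag{9}$$

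*Proof:* Suppose that Eq. (9) fails with probability greater than $1/L$. For each failing labeling $\chi$, fix a violating signal $\mathbf f_\chi$, scaled so that $w=w(\mathbf f_\chi)$ has $\|w\|_\infty=1$.

*Step 1: The profile of a violating signal.* Put $s=\lceil4\|w\|_2^2\rceil$ and $p=\sqrt{s/(4L)}$. Since $\|w\|_2\ge1$, we have $s\le5\|w\|_2^2$, that is, $\|w\|_2/\sqrt L\ge2p/\sqrt5$. The failure of Eq. (9), together with Eqs. (3) and (4), gives

$$268\,p<\beta_L^2\|\mathbf f_\chi\|_2^2\le1. \tag{10}$$

Let $n\ge1$ be the integer with $1/4<2^np\le1/2$. In the notation of Lemma 1, $q_\ell=(2^\ell p)^2\le1/4$ for $\ell\le n$. Sort the entries of $w$ in nonincreasing order, and let $T_\ell=T_\ell(\chi)$ consist of the first $s_\ell$ indices. Set

$$t_\ell=\max_{i\notin T_{\ell-1}}w_i,\qquad1\le\ell\le n+1.$$

Then $t_1=1$, and $t_\ell^2s_{\ell-1}\le\|w\|_2^2\le s/4$ for $\ell\ge2$. Hence

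$$t_\ell\le2^{1-\ell},\qquad t_{n+1}\le2^{-n}<4p. \tag{11}$$

For $2\le\ell\le n$, the set $T_{\ell-1}\setminus T_{\ell-2}$ has at least $3s_\ell/16$ elements, on which $w_i\ge t_\ell$. These sets are disjoint, so

$$\sum_{\ell=1}^nt_\ell^2s_\ell\le s+\tfrac{16}3\|w\|_2^2\le\tfrac73s .$$

The integers $r_\ell=\lceil nt_\ell^2s_\ell/s\rceil$ therefore satisfy

$$t_\ell^2\le\frac{r_\ell\,s}{n\,s_\ell},\qquad\sum_{\ell=1}^nr_\ell\le\frac{10n}3. \tag{12}$$

*Step 2: Many labelings share a profile.* We have $1\le s\le L$, and $s$ determines $p$ and $n$. Since $\sum_\ell r_\ell\le4n$ and $2^n\le\sqrt L$, there are at most $\binom{5n}n\le2^{5n}\le L^{5/2}$ possible vectors $r$ for each $s$. There are thus at most $L^4$ pairs $(s,r)$. One pair is shared by a set $\mathcal B$ of failing labelings of probability at least $L^{-5}$. We fix this pair.

*Step 3: Adding the signals.* Apply Lemma 1 with $m=\lceil1/(15p)\rceil$, and write $\mathbf f^j=\mathbf f_{\chi^j}$. Decompose $x(\mathbf f^j)=y^j+z^j$, where $z^j$ is the restriction of $x(\mathbf f^j)$ to $\bigcup_\ell E^j_\ell$.

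On $A_\ell(\chi^j)$, the entries of $x(\mathbf f^j)$ are at most the number $t_\ell$ associated with $\chi^j$. Outside all these sets, they are at most $4p$. By Lemma 1(a) and Eq. (11), every $k$ satisfies

$$\begin{aligned}\sum_{j=1}^my^j_k&\le4pm+\sum_{\ell=1}^n2^{1-\ell}\big(1+m(2^\ell p)^{3/2}\big)\\&\le2+4pm+2pm\sum_{\ell=1}^n(2^\ell p)^{1/2}\le2+9pm,\end{aligned} \tag{13}$$

because the last sum is at most $1+\sqrt2$. By Lemma 1(b) and Eq. (12),

$$\mathbb E\|z^j\|_2^2\le\sum_{\ell=1}^n\frac{r_\ell\,s}{n\,s_\ell}\,32s_\ell\le\frac{320}3\,s\le(21p)^2L .$$

We can therefore fix an outcome for which $\sum_j\|z^j\|_2\le21pm\sqrt L$.

By averaging over signs, there is a signed sum $\mathbf h=\sum_j\pm\mathbf f^j$ with $\|\mathbf h\|_2^2\ge\sum_j\|\mathbf f^j\|_2^2$. Moreover, $x(\mathbf h)\le\sum_jy^j+\sum_jz^j$ entrywise. With $u=pm$, Eqs. (3), (4), (10) and (13) give

$$268\,u<\beta_L^2\|\mathbf h\|_2^2\le\|x(\mathbf h)\|_{(L)}^2\le(2+30u)^2 .$$

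However, $1/15\le u\le1/15+1/268$, so $(2+30u)^2\le3600u^2<254u$. This is a contradiction. ∎

*Lemma 3 (A weighted partition):* There is a labeling for which

$$\beta_L^2\|\mathbf f\|_2^2\le2\ln(eN)\,\frac{\|w(\mathbf f)\|_2^2}L\qquad\text{for all }\mathbf f\in\mathbb C^d. \tag{14}$$

*Proof:* Let $\Pi$ be the set of probability vectors $(\pi_g)_{g\in\mathcal D}$ that give mass at most $1/L$ to each cell. Let $\mathbf X$ be a positive semidefinite matrix of trace one, and put $\sigma_k=\max_{g\in\mathcal C_k}(g^*\mathbf Xg)^{1/2}$. Then

$$\max_{\pi\in\Pi}\sum_g\pi_g\,g^*\mathbf Xg=\|\sigma\|_{(L)}^2 .$$

Let $\mathbf h$ be a centered circular complex Gaussian vector with covariance $\mathbf X$, and let $\xi=\max_{k:\sigma_k>0}x_k(\mathbf h)/\sigma_k$. A union bound gives $\Pr(\xi^2>t)\le\min\{1,Ne^{-t}\}$, so $\mathbb E\xi^2\le\ln(eN)$. Since $x(\mathbf h)\le\xi\sigma$ entrywise almost surely,

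$$\beta_L^2=\beta_L^2\,\mathbb E\|\mathbf h\|_2^2\le\mathbb E\|x(\mathbf h)\|_{(L)}^2\le\ln(eN)\|\sigma\|_{(L)}^2 .$$

The function $\sum_g\pi_g\,g^*\mathbf Xg$ is bilinear on a product of compact convex sets. By the minimax theorem, a single $\pi\in\Pi$ makes it at least $\beta_L^2/\ln(eN)$ for all $\mathbf X$. Taking $\mathbf X$ of rank one yields

$$\beta_L^2\|\mathbf f\|_2^2\le\ln(eN)\sum_g\pi_g|\langle\mathbf f,g\rangle|^2 .$$

Assign the cells one at a time to a sub-dictionary of smallest current $\pi$-mass. That mass is at most $1/L$, and the new cell adds at most $1/L$. Every sub-dictionary thus ends with mass at most $2/L$, and Eq. (14) follows. ∎

*Theorem 1 (The improved approximation rate of MTP):* Consider any dictionary of $N$ atoms in $\mathbb C^d$, grouped into $K\ge L\ge2$ cells, and let $\kappa$ be given by Eq. (2). In each of the two cases below, one iteration of MTP satisfies

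$$\|\mathbf f-\mathbf a_M\|_2^2\le\left(1-B\,\frac{1+(M-1)\gamma^2}{1+\mu_1(M-1)}\right)\|\mathbf f\|_2^2 \tag{15}$$

simultaneously for all $\mathbf f\ne0$ and all $\gamma\in[0,1]$.

(a) For the random partition, with probability at least $1-1/L$,

$$B=\max\Big\{\beta^2,\ \frac{\sqrt\kappa}{300}\,\beta_L^2\Big\}.$$

(b) For the partition of Lemma 3,

$$B=\max\Big\{\beta^2,\ \frac{\kappa}{2\ln(eN)}\,\beta_L^2\Big\}.$$

*Proof:* Scale $\mathbf f$ so that $\|w\|_\infty=1$. Let $S$ be the sum of the squared correlations of the selected atoms, and let $S_0=1+(M-1)\gamma^2$. The selection rule gives $S\ge S_0$. Each rejected sub-dictionary has $w_i\le\gamma$, so

$$\|w\|_2^2\le S+(L-M)\gamma^2\le\frac S{S_0}\big(S_0+(L-M)\gamma^2\big)=\frac S{S_0}\cdot\frac L\kappa .$$

It follows that

$$\|w\|_\infty^2\le\frac S{S_0},\qquad\|w\|_\infty\frac{\|w\|_2}{\sqrt L}\le\frac S{S_0\sqrt\kappa},\qquad\frac{\|w\|_2^2}L\le\frac S{S_0\kappa}.$$

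Combining these inequalities with Eqs. (4), (9) and (14), respectively, gives $S\ge BS_0\|\mathbf f\|_2^2$ in both cases. By Property 1, $\|\mathbf a_M\|_2^2\ge S/(1+\mu_1(M-1))$. Pythagoras' theorem then gives Eq. (15). ∎

The bound holds for all signals, so it applies to the successive residuals even though they depend on the partition. Choosing the better of the two partitions and using Property 3, we obtain the following result.

*Corollary 1:* In the atomic case, suppose that $\nu=\mu_1(L-1)<1$, and fix $\gamma\in[0,1]$. There is a partition such that, for all $\mathbf f$ and $J$,

$$\|R^J\mathbf f\|_2^2\le\|\mathbf f\|_2^2\prod_{j=1}^J\left(1-\Gamma\beta^2\,\frac{1+(M_j-1)\gamma^2}{1+\mu_1(M_j-1)}\right)\le\Big(1-\frac{\Gamma\beta^2}{1+\nu}\Big)^J\|\mathbf f\|_2^2, \tag{16}$$

where

$$\Gamma=\max\left\{1,\ \frac{(1-\nu)\sqrt\kappa}{1800},\ \frac{(1-\nu)\kappa}{12\ln(eN)}\right\}.$$

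Corollary 1 of [1], for a fixed threshold, is the first inequality with $\Gamma=1$.

## IV. Performance Limits and Comparison with MP

This section concerns the atomic case and partitions into $L$ nonempty sub-dictionaries.

### A. Approximation performance

We first show that the square root cannot be improved, even when the coherence is arbitrarily small.

*Theorem 2 (Limits for every partition):* Let $L\ge2$ and $\epsilon>0$.

(a) For every $0<\gamma<1$, there is a dictionary with $\mu_1(L-1)\le\epsilon$ that has the following property. For every partition and every $1\le M\le L$, there is a signal $\mathbf f\ne0$ on which MTP selects exactly $M$ atoms and

$$\|\mathbf a_M\|_2^2\le\frac{1+\epsilon}\gamma\,\beta^2\big(1+(M-1)\gamma^2\big)\|\mathbf f\|_2^2. \tag{17}$$

(b) There is a dictionary with $\mu_1(L-1)\le\epsilon$ and $\delta:=2\sqrt L\,\beta^2\le\epsilon$ that has the following property. For every partition, there is a signal $\mathbf f\neq0$ such that

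$$\|\mathbf a_M\|_2^2\le\delta\|\mathbf f\|_2^2,\qquad\|R^J\mathbf f\|_2\ge\frac{1-J\delta}{1+J\delta}\|\mathbf f\|_2\quad\text{for all }J. \tag{18}$$

This holds for every threshold, and even if Step 2 of Algorithm 1 is replaced by any rule that selects at most one atom per sub-dictionary.

*Proof:* Fix $0<\alpha<1$. We construct one dictionary for each large integer $n$. All limits refer to $n\to\infty$ with the other parameters fixed, and they are uniform in the partition.

*The dictionary.* Let $\mathcal A\subset\mathbb C^{Ln}$ be the finite set of vectors whose entries are $\alpha/n$ times $n$-th roots of unity. Each has squared norm $L\alpha^2/n$. Put $\rho=(1-L\alpha^2/n)^{1/2}$.

Let $\mathcal W$ be an orthogonal sum of copies of $\mathbb C^n$, one for each $a\in\mathcal A$. In the copy indexed by $a$, take the vertices $v_{a,0},\dots,v_{a,n}$ of a regular simplex. These are unit vectors with sum zero and pairwise inner products $-1/n$.

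Extend the family of all the $v_{a,j}$ to a maximal set $\mathcal V$ of unit vectors in $\mathcal W$ whose pairwise inner products have modulus at most $n^{-1/4}$. By compactness, $\mathcal V$ is finite. The dictionary in $\mathbb C^{Ln}\oplus\mathcal W$ consists of:

- the coordinate atoms $(e_i,0)$, for $1\le i\le Ln$;
- the atoms $(a,\rho v_{a,j})$, for $a\in\mathcal A$ and $0\le j\le n$;
- the atoms $(0,v)$, for the remaining $v\in\mathcal V$.

Its coherence satisfies $\mu\le L/n+n^{-1/4}$, so $\mu_1(L-1)\to0$.

*The constant $\beta$.* Suppose that $\mathbf h=(\mathbf h_1,\mathbf h_2)$ has correlation at most one with every atom. The coordinate atoms give $\|\mathbf h_1\|_\infty\le1$. Averaging over each simplex gives $|\langle\mathbf h_1,a\rangle|\le1$ for all $a\in\mathcal A$. Choosing the phases of $a$ closest to those of $\mathbf h_1$, we obtain

$$\|\mathbf h_1\|_2^2\le\|\mathbf h_1\|_1\le\frac n{\alpha\cos(\pi/n)} .$$

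The triangle inequality now gives $|\langle\mathbf h_2,v\rangle|\le2/\rho$ for all $v\in\mathcal V$. By maximality, some $v\in\mathcal V$ has $|\langle\mathbf h_2,v\rangle|\ge n^{-1/4}\|\mathbf h_2\|_2$, so $\|\mathbf h_2\|_2^2\le4\sqrt n/\rho^2$. Hence $\|\mathbf h\|_2^2\le(1+o(1))n/\alpha$. This shows that the atoms span the space and that

$$\frac1n\le(1+o(1))\frac{\beta^2}\alpha. \tag{19}$$

*A concentrated signal.* In any partition, some sub-dictionary, say $\mathcal D_1$, contains $n$ coordinate atoms. Let $\mathbf u$ be their sum. Then $\|\mathbf u\|_2^2=n$. The correlation of $\mathbf u$ is one with each of these $n$ atoms and at most $\alpha$ with every other atom. In particular, $\beta^2\le1/n\to0$.

*Proof of (a).* Choose $\alpha<\gamma<\gamma'<1$. Pick $g_i\in\mathcal D_i$ for $2\le i\le M$, and set

$$\mathbf f=\mathbf u+\sum_{i=2}^M\big(\gamma'-\langle\mathbf u,g_i\rangle\big)g_i .$$

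The added coefficients have modulus at most two, so $\|\mathbf f\|_2\ge\sqrt n-2L$. Up to an error of at most $2L\mu=o(1)$, the correlation of $\mathbf f$ is one with the $n$ atoms of $\mathbf u$, is $\gamma'$ with each $g_i$, and is at most $\alpha$ with all other atoms.

For large $n$, MTP therefore selects one atom of $\mathbf u$ and the atoms $g_2,\dots,g_M$, and no others. Property 1 and Eq. (19) give

$$\frac{\|\mathbf a_M\|_2^2}{\|\mathbf f\|_2^2}\le(1+o(1))\frac{\beta^2}\alpha\big(1+(M-1)\gamma'^2\big).$$

Taking $\alpha$ and $\gamma'$ close to $\gamma$, and then $n$ large, proves Eq. (17).

*Proof of (b).* Take $\alpha=L^{-1/2}$ and $\mathbf f=\mathbf u/\sqrt n$. Let $V$ be spanned by at most one atom from each sub-dictionary. For large $n$, Property 1 and Eq. (19) give

$$\|P_V\mathbf f\|_2^2\le\frac{1+(L-1)\alpha^2}{n(1-\mu_1(L-1))}\le(1+o(1))\Big(2-\frac1L\Big)\sqrt L\,\beta^2\le\delta .$$

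This is the first inequality in Eq. (18). For the second, write $r=\|R^J\mathbf f\|_2$ and $\mathbf p_j=P_{V_j}R^{j-1}\mathbf f$. Then $\sum_j\mathbf p_j=\mathbf f-R^J\mathbf f$ and $\sum_j\|\mathbf p_j\|_2^2=1-r^2$. Therefore

$$1-r\le\operatorname{Re}\sum_{j=1}^J\langle\mathbf p_j,\mathbf f\rangle\le\sum_{j=1}^J\|\mathbf p_j\|_2\|P_{V_j}\mathbf f\|_2\le\sqrt{(1-r^2)J\delta}.$$

It follows that $1-r\le(1+r)J\delta$, which is the claim. ∎

The two theorems determine the order of the best guarantee.

*Corollary 2 (The square-root law):* For $L\ge2$ and $0\le\gamma\le1$, let

$$\Gamma^*(L,\gamma)=\inf_{\mathcal D}\ \max_{\text{partitions}}\ \inf_{\mathbf f\ne0}\ \frac{\|\mathbf a_M\|_2^2}{\beta^2\|\mathbf f\|_2^2},$$

where $\mathcal D$ ranges over the finite dictionaries, in all dimensions, with $N\ge L$ and $\mu_1(L-1)\le1/2$. For any tie-breaking rule,

$$\frac{\sqrt\kappa}{5400}\le\Gamma^*(L,\gamma)\le\min\{\gamma^{-1},2\sqrt L\}\le3\sqrt\kappa. \tag{20}$$

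*Proof:* The lower bound follows from Eq. (16) with $J=1$. The middle inequality follows from Theorem 2(a) with $M=1$ and from Theorem 2(b). For $\gamma=1$, use the signal $\mathbf u$ of that proof with $\alpha$ close to one: a single atom is selected, and Eq. (19) applies. The last inequality follows from Eq. (2). ∎

The corresponding quantity for MP equals one, by the definition of $\beta$. If the $L$ best atoms are instead selected freely, as in [5], Properties 1 and 3 give a value of at least $L/18$. For small thresholds, the loss from $L$ to $\sqrt L$ is thus caused by fixing the partition in advance.

Two examples explain the other features of Theorem 1.

- *The factor $\kappa$ and the choice of partition.* Take an orthonormal basis, so that $\beta^2=1/d$, and let $\gamma>0$. Let $d_1\ge d/L$ be the size of the largest sub-dictionary. Give $\mathbf f$ coefficients equal to $1$ there, equal to $\gamma$ on $M-1$ other sub-dictionaries, and slightly below $\gamma$ on the rest. The captured energy fraction approaches
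$$\frac{1+(M-1)\gamma^2}{d_1+(d-d_1)\gamma^2}\le\kappa\beta^2\big(1+(M-1)\gamma^2\big).$$
Theorem 1(b) is therefore optimal up to the factor $2\ln(eN)$. If $d_1=d-L+1$ and $d\to\infty$, the same fraction is asymptotic to the one in Eq. (1). Hence Eq. (1) admits no such improvement for arbitrary partitions.

- *The dependence on $1-\nu$.* In the standard basis of $\mathbb C^d$, replace $e_2$ by $e_1\cos\phi+e_2\sin\phi$ for a small $\phi>0$. Then $\nu=\cos\phi$ and $\beta^{-2}\le d-1+4/\sin^2\phi$. For $\mathbf f=e_2$ and $\gamma>0$, MTP selects one atom under every partition. It captures the fraction $\sin^2\phi$, which is at most $5\beta^2$ when $\phi$ is small enough. The improvement in Corollary 1 must therefore deteriorate as $\nu\to1$.

### B. Computational complexity

The random partition requires one label per atom and no knowledge of the dictionary. An MTP iteration computes $N$ inner products, as does an MP iteration, followed by a projection onto at most $L$ atoms.

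To reduce the energy by a factor $\epsilon\le1/2$, the guarantee for MP [2] calls for about $\beta^{-2}\ln(1/\epsilon)$ passes over the dictionary. If $\mu_1(L-1)\le1/2$ and $\gamma\le L^{-1/2}$, Corollary 1 shows that MTP needs only

$$O\!\left(\beta^{-2}\ln(1/\epsilon)\,\min\Big\{\frac1{\sqrt L},\frac{\ln N}L\Big\}\right)$$

passes with the better of our two partitions. Conversely, on the dictionaries of Theorem 2(b), every partition admits a signal whose norm cannot be halved in fewer than $1/(6\sqrt L\,\beta^2)$ passes.

These gains require a large $\kappa$. Our constants give no numerical improvement over Eq. (1) for the thresholds $0.4\le\gamma\le0.7$ used in the experiments of [1]. In that range, Theorem 2(a) limits any general improvement to a factor $1/\gamma\le2.5$.

## V. Application to Coherent Dictionaries

Dictionaries used for images contain strongly correlated atoms. Distributing such atoms independently may lead MTP to select almost parallel ones. This is avoided by keeping correlated atoms in one cell, since $\mu_1$ in Theorem 1 involves only distinct cells. It remains to compare $\beta_L$ with $\beta$.

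Let $\beta_0>0$ be the largest number such that $x_k(\mathbf h)\ge\beta_0\|\mathbf h\|_2$ for every $k$ and every $\mathbf h$ in the span of $\mathcal C_k$. Recall that $\mu$ is the largest correlation between atoms of distinct cells.

*Corollary 3:* For any grouping into $K\ge L$ cells,

$$\beta_L^2\ge\frac{\beta^2}{1+L(\beta^2+\mu)/\beta_0^2}. \tag{21}$$

In particular, if $L(\beta^2+\mu)\le\beta_0^2$, then for each $\gamma\in[0,1]$ there is a partition such that, for all $\mathbf f$ and $J$,

$$\|R^J\mathbf f\|_2^2\le\left(1-\beta^2\max\Big\{\frac{\sqrt\kappa}{1200},\ \frac\kappa{8\ln(eN)}\Big\}\right)^J\|\mathbf f\|_2^2. \tag{22}$$

*Proof:* Represent a unit signal by coefficients $\mathbf c$ of minimal $\ell_1$ norm. Let $\mathbf f_k=\sum_{g\in\mathcal C_k}c_gg$, and let $b_k$ be the cell masses, so that $\|b\|_1\le1/\beta$. By duality within the span of $\mathcal C_k$, the vector $\mathbf f_k$ has a representation in that cell with $\ell_1$ norm at most $\|\mathbf f_k\|_2/\beta_0$. Minimality of $\mathbf c$ then gives $b_k\le\|\mathbf f_k\|_2/\beta_0$. Also, $|\langle\mathbf f_k,\mathbf f_l\rangle|\le\mu b_kb_l$ for $k\ne l$. Hence

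$$1=\Big\|\sum_k\mathbf f_k\Big\|_2^2\ge\beta_0^2\|b\|_2^2-\mu\beta^{-2}.$$

Property 2 with $Q^2=(1+\mu\beta^{-2})/\beta_0^2$ proves Eq. (21). Under the additional assumption, $\beta_L^2\ge\beta^2/2$ and $\mu_1(L-1)\le L\mu\le1$. Applying Theorem 1 to each residual gives Eq. (22). ∎

No bound on the coherence inside a cell is required.

## VI. Conclusions

The approximation rate of MTP depends on the partition in a way that Eq. (1) does not capture. For finite dictionaries with $\mu_1(L-1)\le1/2$, a partition drawn once at random multiplies the guaranteed energy gain by a factor of order $\min\{\sqrt L,1/\gamma\}$, with probability at least $1-1/L$. No choice of partition achieves a better order over this class. When the number of atoms is taken into account, a factor of order $\min\{L,\gamma^{-2}\}/\ln N$ is also available.

The dictionaries in our lower bound are very large, and the exact dependence on $N$ between these two regimes remains open. The best constant in the square-root law is also unknown.
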